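# A short proof of an impossibility theorem on false-name-proofness and participation

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable set of voters must choose a subset of a finite set of at least two objects. Bonifacio and Fioravanti (2025) show that, when all strict preferences over subsets are admissible, no voting rule is *onto*, *tops-only*, *false-name-proof*, and *object neutral* and also satisfies *participation*. We give a short, self-contained proof of this theorem. It uses three voters and involves no induction and no case analysis. The same argument shows that, on this domain, a rule with the four properties other than *ontoness* can only choose the empty set or the set of all objects. We also shorten the proof that the separable domain is maximal, in the sense of those authors, for the five properties.

*JEL classification:* D71

*Keywords:* false-name-proofness; participation; tops-only; object neutrality; separable preferences.

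## 1 Introduction

When identities are not checked, a voter decides how many times her ballot is counted. A rule is "false-name-proof" if she never gains by casting it more than once, and it satisfies "participation" if she never gains by withholding it.

Bonifacio and Fioravanti (2025), henceforth BF, study these properties for a society that chooses a subset of a finite set of at least two objects. They add three requirements: every society can reach every subset ("ontoness"), only the voters' best subsets matter ("tops-onliness"), and the labels of the objects are irrelevant ("object neutrality"). Their main theorem says that the five properties are incompatible when all strict preferences over subsets are admissible.

Our main goal is to give a simpler proof of that theorem (Theorem 1). The only earlier proof we know is BF's. It first derives anonymity, through a lemma and two propositions. It then finds a pivotal voter in a society of arbitrary size, shows that she obtains her top, and removes the other voters one by one. Finally, it transfers the conclusion to all tops of the same cardinality and rules out three cases in a two-voter society.

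We construct a profitable abstention directly. Take a ballot that elects a singleton when it is cast alone, and let a second voter cast its mirror image under an exchange of two objects. The outcome must be symmetric in these objects, so it is neither the singleton nor the second voter's top. She may therefore rank it last, and then she is better off abstaining.

This argument also shows that the four properties other than ontoness leave only two possible outcomes on the same domain: no object, or all of them (Proposition 1). We then turn to BF's second theorem. It says that adding any non-separable preference to the separable domain causes some rule with the five properties to lose one of them. We observe that two of the six cases in their proof suffice, and we treat those two together (Theorem 2).

The elementary tools we use are not new. That a repeated ballot has no effect is BF's Lemma 1, whose short proof we include. Passing a ballot through a spare identity is the idea behind their Propositions 1 and 2, and placing the outcome at the bottom of a preference is a step in their proof of Theorem 1. The symmetric two-voter profile is the familiar one from the conflict between anonymity and neutrality (see Moulin, 1988). Our contribution is the choice of starting point, a ballot supplied by ontoness in a one-voter society. With it, the pivotal voter, the reduction of the society, the general anonymity result, and the three cases all become unnecessary.

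False-name manipulation was first studied in auctions (Yokoo et al., 2004). In voting, Conitzer (2008) combines participation with a stronger form of false-name-proofness, in which the extra ballots are arbitrary. Bu (2013) and Fioravanti and Massó (2024) give earlier results linking versions of false-name-proofness to anonymity. The model of voting over subsets with separable preferences is due to Barberà et al. (1991). Our proofs do not rely on any result from these papers or from BF.

Section 2 sets out the model and the axioms, Section 3 contains the proofs, and Section 4 concludes.

## 2 Model

We keep BF's definitions. A *society* is a finite, non-empty set $N$ of positive integers, whose members are *voters*. The set of *objects* $\mathcal O$ is finite, with $|\mathcal O|\ge 2$, and the *alternatives* are its subsets.

Let $\mathscr U_{\mathcal O}$ be the set of all strict linear orders on $2^{\mathcal O}$. For a *preference* $P_i\in\mathscr U_{\mathcal O}$, we write $t(P_i)$ for its *top* alternative, and $A\,R_i\,B$ when $A\,P_i\,B$ or $A=B$. A *voting rule* on a domain $\mathscr D\subseteq\mathscr U_{\mathcal O}$ selects a set $f(P_N)\subseteq\mathcal O$ for every society $N$ and every *profile* $P_N=(P_i)_{i\in N}\in\mathscr D^N$.

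Each axiom below is required for all societies and all profiles in the domain.

**Ontoness:** Given $N$ and $A\subseteq\mathcal O$, some $P_N\in\mathscr D^N$ has $f(P_N)=A$.

**Tops-onliness:** If $t(P_i)=t(P'_i)$ for every $i\in N$, then $f(P_N)=f(P'_N)$.

**False-name-proofness:** If $i\in N$, $N\cap N'=\emptyset$, and $P_j=P_i$ for every $j\in N'$, then $f(P_N)\,R_i\,f(P_{N\cup N'})$.

**Participation:** If $i\in N$ and $|N|\ge2$, then $f(P_N)\,R_i\,f(P_{N\setminus\{i\}})$.

A permutation $\mu$ of $\mathcal O$ acts on sets by $\mu(S)=\{\mu(x):x\in S\}$. It acts on preferences by letting $\mu(S)\,P_i^\mu\,\mu(T)$ exactly when $S\,P_i\,T$. In particular, $t(P_i^\mu)=\mu(t(P_i))$. Write $P_N^\mu=(P_i^\mu)_{i\in N}$.

**Object neutrality:** $f(P_N^\mu)=\mu(f(P_N))$ for every permutation $\mu$ of $\mathcal O$.

For a *tops-only* rule and a society contained in $\{1,2,3\}$, we list the tops in the order of the voters and mark an absent voter with a dash. For instance, $f(T,-,S)$ is the outcome in society $\{1,3\}$ when voter 1 has top $T$ and voter 3 has top $S$. This notation does not presume anonymity.

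## 3 Results

### 3.1 Domain over subsets of objects

We begin with an example of what is possible without *ontoness*.

**Example 1.** Consider the rule on $\mathscr U_{\mathcal O}$ that selects $\mathcal O$ if some voter has top $\mathcal O$, and selects $\emptyset$ otherwise. It is *tops-only* and *object neutral*. It ignores repeated ballots, so it is *false-name-proof*. A voter whose arrival changes the outcome obtains her top, so it satisfies *participation*. ◊

Both outcomes of this rule are fixed by every permutation of the objects. The next proof obtains a contradiction from a single outcome that is not.

**Theorem 1** (BF, Theorem 1). *No voting rule on $\mathscr U_{\mathcal O}$ is onto, tops-only, false-name-proof, and object neutral and also satisfies participation.*

*Proof.* Suppose that $f$ has the five properties.

Adding or removing a voter who shares her top with another voter present does not change the outcome. Indeed, let $i\in N$ and $j\notin N$ have the same top. By *tops-onliness* we may take $P_j=P_i$. Then *false-name-proofness* and *participation* give $f(P_N)\,R_i\,f(P_{N\cup\{j\}})\,R_i\,f(P_N)$, so the two outcomes are equal. Hence, for all $S,T\subseteq\mathcal O$,

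$$
\begin{aligned}
f(S,T,-)&=f(S,T,S)=f(-,T,S)=f(T,T,S)\\
&=f(T,-,S)=f(T,S,S)=f(T,S,-).
\end{aligned}
\tag{1}
$$

Let $\mu$ exchange two objects $x\neq y$ and fix the rest, and let $A=\{x\}$. By *ontoness*, there is $S$ with $f(S,-,-)=A$. Put $T=\mu(S)$, so that $\mu(T)=S$, and put $C=f(S,T,-)$. By *object neutrality* and (1),

$$
f(T,-,-)=\mu(A)\neq A
\qquad\text{and}\qquad
\mu(C)=f(T,S,-)=C.
$$

The first relation gives $T\neq S$. Thus $\mu$ fixes $C$ but fixes neither $T$ nor $A$, and so $C\notin\{T,A\}$.

Since $C\neq T$, we can give voter 2 a preference with top $T$ and bottom $C$. When voter 1 has top $S$, voter 2 obtains her worst alternative $C$ by voting, and obtains $A\neq C$ by abstaining. This contradicts *participation*. ∎

The proof cannot be carried out with fewer voters. If only voters 1 and 2 exist, consider BF's rule that selects the top of the lowest-numbered voter present. It is *onto*, *tops-only*, and *object neutral*. It satisfies *participation*, since voter 1 obtains her top by joining and voter 2 changes nothing by joining. It is *false-name-proof*, since only a lone voter has a spare identity, and she already obtains her top.

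**Remark 1.** BF's proof uses *ontoness* only to find a voter $i$ whose departure changes the outcome, and later picks two distinct sets of cardinality $|t(P_i)|$. No such pair exists when $t(P_i)\in\{\emptyset,\mathcal O\}$. Example 1 shows that the other four axioms do not exclude this case, so their argument needs a further appeal to *ontoness*. The issue does not arise above, because we start from the outcome $\{x\}$.

Our argument also shows that the range of the rule in Example 1 cannot be enlarged.

**Proposition 1.** *If a voting rule $f$ on $\mathscr U_{\mathcal O}$ is tops-only, false-name-proof, and object neutral and satisfies participation, then $f(P_N)\in\{\emptyset,\mathcal O\}$ for every profile $P_N$.*

*Proof.* Otherwise, choose $P_N$ with $A=f(P_N)\notin\{\emptyset,\mathcal O\}$ and with $|N|$ as small as possible.

Suppose $|N|\geq2$. If all tops equal $A$, then removing a voter preserves the outcome, as shown at the start of the proof of Theorem 1. If some voter has another top, *tops-onliness* lets us put $A$ at the bottom of her preference, and *participation* then forces the outcome to remain $A$ when she leaves. Either way, minimality is contradicted.

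So $N$ consists of one voter, whom we may call voter 1, and $f(S,-,-)=A$ for some $S$. Let $\mu$ exchange an object in $A$ with an object outside $A$, so that $\mu(A)\neq A$. The proof of Theorem 1 uses *ontoness* only to obtain $S$, and uses $A=\{x\}$ only to obtain $\mu(A)\neq A$. It therefore gives a contradiction here too. ∎

### 3.2 Domain of separable preferences: maximality

A preference $P_0$ is *separable* if, whenever $x\notin S$, we have $S\cup\{x\}\,P_0\,S$ exactly when $\{x\}\,P_0\,\emptyset$. Let $\mathscr S$ be the set of these preferences. Say that two sets *agree on* $x$ if $x$ belongs to both or to neither. We use the following standard reformulation (see Barberà et al., 1991).

**Remark 2.** A preference $P_0$ is separable if and only if, of any two sets that differ in a single object $x$, it prefers the one that agrees with $t(P_0)$ on $x$.

To see this, note that the top of a separable preference is $\{x:\{x\}\,P_0\,\emptyset\}$, because any other set is improved by adding or deleting one object. This gives the stated condition. Conversely, under that condition, $S\cup\{x\}\,P_0\,S$ and $\{x\}\,P_0\,\emptyset$ are both equivalent to $x\in t(P_0)$.

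Every set $T$ is the top of a separable preference: rank the sets by increasing size of their symmetric difference with $T$, breaking ties arbitrarily. A *tops-only* rule on $\mathscr S$ therefore has exactly one *tops-only* extension to any larger domain.

Let $\mathcal F$ be the class of rules on $\mathscr S$ that satisfy the five axioms. Applied to $\mathscr S$, BF's definition of maximality reads as follows.

**Definition 1.** The domain $\mathscr S$ is **maximal for $\mathcal F$** if, for every $P_0\in\mathscr U_{\mathcal O}\setminus\mathscr S$, there is a rule in $\mathcal F$ whose *tops-only* extension to $\mathscr S\cup\{P_0\}$ violates one of the axioms.

The rule may depend on $P_0$. We use BF's two majority rules and their three-voter profiles. The proof becomes shorter because we choose between the rules after seeing how separability fails.

**Theorem 2** (BF, Theorem 2). *The domain $\mathscr S$ is maximal for $\mathcal F$.*

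*Proof.* At a given profile, let the *margin* of an object be the number of distinct tops that contain it minus the number of distinct tops that do not. Let $f^>$ select the objects with positive margin, and let $f^\geq$ select those with non-negative margin.

Both rules are *tops-only* and *object neutral*. They are *onto* because they select a unanimous top, and *false-name-proof* because they ignore repeated tops. A voter who brings a new top raises the margins of the objects in it and lowers all other margins. The outcome can then only gain objects in her top and lose objects outside it. By Remark 2, each such change benefits her if her preference is separable. Hence both rules satisfy *participation* on $\mathscr S$ and belong to $\mathcal F$. The same formulas define their *tops-only* extensions.

Now let $P_0\notin\mathscr S$ have top $T$. By Remark 2, there are sets $A$ and $B$ that differ in a single object $x$, such that $B$ agrees with $T$ on $x$ and yet $A\,P_0\,B$. We have $T\neq A$ because they disagree on $x$, and $T\neq B$ because $A\,P_0\,B$.

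Give voters 1 and 2 separable preferences with tops $A$ and $B$, and give voter 3 the preference $P_0$. Without voter 3, the two rules select $A\cap B$ and $A\cup B$, one of which is $A$. Let $f$ be the rule that selects $A$. With voter 3 there are three distinct tops, and $B$ agrees with $T$ on $x$ and with $A$ on every other object. Therefore

$$
f(A,B,-)=A\;\,P_0\;\,B=f(A,B,T),
$$

which violates *participation*. ∎

## 4 Conclusion

When all strict preferences over subsets are admissible, the incompatibility of the five axioms is already visible with three voters. The third voter lets the other two exchange their ballots, so mirror-image tops must produce a symmetric outcome. The contradiction comes when one of the two ranks that outcome last. This is the only step that is unavailable under separability, where a voter's worst set is always the complement of her top.
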